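# The Fractional Matching Exponent for Networked Means Is Optimal up to e/(e−1)

Claude

*Autonomous unpublished manuscript*

## Abstract

When training examples share objects, they form a hypergraph. Wang, Guo and Ramon showed that a suitably weighted mean of such examples obeys the classical concentration inequalities, with the fractional matching number $\nu^*$ in place of the sample size. We determine how far this can be improved. Fix the variance, the range and the deviation, and let $\nu^*$ grow. In the worst case over networked variables, no weighting scheme on any hypergraph has an effective sample size above $(\frac{\mathrm e}{\mathrm e-1}+o(1))\nu^*$. For graphs the factor is $5/4$. Both constants are optimal: complete hypergraphs approach them when the variance is small. The main ingredient is a reverse Shearer inequality for relative entropy. We prove it with the optimal constant $\mathrm e/(\mathrm e-1)$ for two-valued examples, and with constant $2$ on any finite alphabet.

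## 1 Introduction

In ranking, recommendation and relational learning, one object typically takes part in many examples, so counting the examples overstates what they tell us. Wang, Guo and Ramon (2017) proposed to count them by the fractional matching number $\nu^*$ of the hypergraph they form. Their FMN scheme weights the examples by a maximum fractional matching. It satisfies the Bennett, Bernstein and Hoeffding bounds for $\nu^*$ independent observations.

This guarantee leaves open whether a better scheme, or a better analysis, could extract much more from the same network. The obvious bad instance places one observation on each object of a vertex cover and lets the examples copy these observations. However, the smallest vertex cover can exceed $\nu^*$ by an arbitrarily large factor. A matching lower bound has to split one observation among several objects, and splitting can reveal additional information.

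We find the exact worst-case price of this splitting. As in the concentration theorem of Wang et al., objects may have different distributions, and examples may be different functions of their objects. Our contributions are the following.

- We prove a reverse Shearer inequality. On every hypergraph, any two laws of a two-valued example can be realized so that the whole network carries at most $\frac{\mathrm e}{\mathrm e-1}\nu^*$ times the relative entropy of one example. On arbitrary finite alphabets we obtain $2\nu^*$.
- We deduce that, for fixed variance, range and deviation and $\nu^*\to\infty$, no weighting scheme improves the FMN exponent by more than the factor $\mathrm e/(\mathrm e-1)\approx1.582$. For graphs the factor is $5/4$. We also give an explicit factor for regular $r$-uniform hypergraphs.
- We show that $\mathrm e/(\mathrm e-1)$ and $5/4$ are optimal, by proving correspondingly stronger concentration inequalities on complete hypergraphs for small variances and suitable deviations.
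- We derive a finite-sample lower bound on the sample error of least squares regression. It holds for every hypergraph and every learning algorithm.

### 1.1 Related work

Janson (2004) bounded networked sums through fractional colorings. The fractional matching bound rests on the inequality of Finner (1992), whose entropy form is a version of Shearer's lemma. Gavinsky et al. (2015) proved the equally weighted bound for Boolean variables, which is attained by repeating independent variables. Pelekis, Ramon and Wang (2017) developed further consequences of Finner's inequality. Later upper bounds treat low-noise classification on graphs (Wang et al., 2018), incomplete U-statistics (Ke, 2026) and sampling without replacement (Ai et al., 2026). These works do not determine how much can be gained on an arbitrary given hypergraph.

Building product examples from an optimal solution of the dual linear program is a standard way to show that Shearer-type bounds are tight (Friedgut and Kahn, 1998). In our setting this handles the event that *all* examples take their largest value. We start from this idea and treat intermediate deviations, where the bound is no longer tight. The Poisson experiments that we use are basic instances of infinitely divisible experiments (Le Cam, 1986).

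For optimality we use the connection between fractional matchings and sums of nonnegative random variables due to Alon et al. (2012). We combine it with the inequality conjectured by Feige (2006) and proved by Fu et al. (2026) and by Nie and Wei (2026).

## 2 Model

### 2.1 Networked random variables

Let $G$ be a hypergraph with a finite set $V$ of objects and nonempty hyperedges $e_1,\dots,e_n$. The objects carry independent features. Variables $\xi_1,\dots,\xi_n$ are *$G$-networked* if each $\xi_i$ is a function of the features in $e_i$.

A *fractional matching* is a vector $w\ge0$ with $\sum_{i:v\in e_i}w_i\le1$ for all $v$. A *fractional cover* is a vector $c\ge0$ with $\sum_{v\in e_i}c_v\ge1$ for all $i$. By duality, the largest total weight of a fractional matching equals the smallest total weight of a fractional cover. We write $\nu^*=\nu_G^*$ for this value.

Finner's inequality states that, for nonnegative $G$-networked variables $g_i$ and any fractional matching $w$,
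$$\mathbb E\prod_i g_i^{w_i}\le\prod_i(\mathbb E g_i)^{w_i}.\tag{1}$$

### 2.2 Networked pairs

We write $D(Q\|P)$ for relative entropy and $\mathrm{kl}(q\|p)$ for its value on two Bernoulli laws. Logarithms are natural.

**Definition 1 (Realization).** Let $Q$ and $P$ be laws on a finite set $\mathcal Z$. A *$G$-realization* of $(Q,P)$ consists of two product laws $\mathbf Q=\bigotimes_vQ_v$ and $\mathbf P=\bigotimes_vP_v$ on the features, together with functions $\xi_i$ of the features in $e_i$. Every $\xi_i$ must have law $Q$ under $\mathbf Q$ and law $P$ under $\mathbf P$. The *cost* of the realization is
$$D(\mathbf Q\|\mathbf P)=\sum_vD(Q_v\|P_v),$$
and $\mathcal D_G(Q\|P)$ is the infimum of all costs.

An example may use private randomness, stored at one of its objects. This costs nothing if its law is the same under $\mathbf Q$ and $\mathbf P$.

For every $\varphi:\mathcal Z\to\mathbb R$, the variational formula for relative entropy and (1) give
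$$D(\mathbf Q\|\mathbf P)\ge\nu^*\big(\mathbb E_Q\varphi-\log\mathbb E_P\mathrm e^\varphi\big).$$
Taking the supremum over $\varphi$ yields Shearer's inequality in the form
$$\mathcal D_G(Q\|P)\ge\nu^*D(Q\|P).\tag{2}$$

## 3 Optimal effective sample size: intuition and examples

Fix $0<\sigma\le M$ and $0<\epsilon<M$. Let $\mathcal N_G$ be the class of $G$-networked families in which every $\xi_i$ has mean $\mu$ and variance $\sigma^2$ and satisfies $|\xi_i-\mu|\le M$. For nonzero weights $w\ge0$, let $\hat\mu_w=\sum_iw_i\xi_i/\sum_iw_i$. Put
$$p=\frac{\sigma^2}{M^2+\sigma^2},\qquad q=\frac{\sigma^2+M\epsilon}{M^2+\sigma^2},\qquad \Psi=\mathrm{kl}(q\|p).\tag{3}$$

At positive arguments, the moment generating function of $\xi_i-\mu$ is largest when this variable equals $M$ with probability $p$ and $-\sigma^2/M$ otherwise. Thus $\Psi$ is the optimal exponent per independent observation (Hoeffding, 1963, Theorem 3). By (1), a maximum fractional matching satisfies
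$$\Pr(\hat\mu_w-\mu\ge\epsilon)\le\exp(-\nu^*\Psi).\tag{4}$$

Inequality (4) implies the Bennett, Bernstein and Hoeffding bounds of Wang, Guo and Ramon. We use it as the reference, so that any improvement comes from the network.

**Definition 2 (Optimal effective sample size).**
$$\mathrm{OEss}(G)=-\frac1\Psi\log\ \inf_{w}\ \sup_{\xi\in\mathcal N_G}\Pr(\hat\mu_w-\mu\ge\epsilon).$$

By (4), $\mathrm{OEss}(G)\ge\nu^*$. Three examples suggest what to expect in the other direction.

**Example 1 (Copying).** Suppose that $G$ has a vertex cover of size $\nu^*$, as every bipartite graph does. Give each cover object one observation and let each example copy one of them. Then (2) is an equality. In contrast, the complete $r$-uniform hypergraph $K_m^r$ has $\nu^*=m/r$, while a cover needs $m-r+1$ objects. Copying then loses a factor close to $r$.

**Example 2 (Two ways to split a bit).** On a triangle, give each object a bit with mean $\sqrt t$ and let each example be the AND of its two bits. Taking $t=q$ and $t=p$ gives a realization of cost $3\,\mathrm{kl}(\sqrt q\|\sqrt p)$. Using OR instead costs $3\,\mathrm{kl}(\sqrt{1-q}\|\sqrt{1-p})$. Which is cheaper depends on $p$ and $q$.

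**Example 3 (Where $5/4$ comes from).** Use these constructions on a large complete graph with very small $p$. Each object whose bit is $1$ contributes $\frac12\log(1/p)$ to the exponent. To make a fraction $q$ of the examples equal to $1$, AND needs a fraction $\sqrt q$ of the objects, and OR needs a fraction $2(1-\sqrt{1-q})$ measured in the same unit, since an OR bit is twice as expensive. Inequality (4) charges only $q$. The ratio $\min\{\sqrt q,\,2(1-\sqrt{1-q})\}/q$ is largest at $q=16/25$, where it equals $5/4$.

## 4 New lower bounds

We treat the following classes together:

- $\mathcal G_\infty$ is the class of all hypergraphs.
- $\mathcal G_2$ is the class of all graphs.
- For $3\le r<\infty$, $\mathcal G_r$ is the class of $r$-uniform hypergraphs with $\nu^*=|V|/r$. It contains all regular $r$-uniform hypergraphs.

For an integer $r\ge2$, let $x_r\in(0,1/r)$ solve $(rx)^r=1-(1-x)^r$, and define
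$$q_r=(rx_r)^r,\qquad C_r=\frac{rx_r}{q_r},\qquad C_\infty=\frac{\mathrm e}{\mathrm e-1}.$$
Appendix A shows that $x_r$ is unique and that $1<C_r<C_\infty$. We have $C_2=5/4$ and $C_3\approx1.350$.

### 4.1 Fractional cover constructions

Let $\pi(a\|b)=a\log(a/b)-a+b$, with $\pi(0\|b)=b$. This is the relative entropy between Poisson laws with means $a$ and $b$.

**Lemma 3.** For every $G$, $a\ge0$ and $b>0$, the Bernoulli laws with means $\mathrm e^{-a}$ and $\mathrm e^{-b}$ have a $G$-realization of cost $\nu^*\pi(a\|b)$.

*Proof.* Let $c$ be a minimum fractional cover. The feature of $v$ is a Poisson process on $[0,c_v]$, with intensity $a$ under $\mathbf Q$ and $b$ under $\mathbf P$. The cost is $\sum_vc_v\pi(a\|b)=\nu^*\pi(a\|b)$.

For each $i$, choose numbers $0\le c_{v,i}\le c_v$ with $\sum_{v\in e_i}c_{v,i}=1$. Let $\xi_i=1$ if no $v\in e_i$ has a point in $[0,c_{v,i}]$, and let $\xi_i=0$ otherwise. Then $\xi_i$ has the required laws. ∎

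The next lemma says that one of the two splittings in Example 2 is always cheap. Its proof is in Appendix A.

**Lemma 4.** For every integer $r\ge2$ and all $0<p<q<1$,
$$r\min\Big\{\mathrm{kl}\big(q^{1/r}\|p^{1/r}\big),\ \mathrm{kl}\big((1-q)^{1/r}\|(1-p)^{1/r}\big)\Big\}\le C_r\,\mathrm{kl}(q\|p).$$

**Theorem 5 (Reverse Shearer inequality).** Let $r\in\{2,3,\dots,\infty\}$ and $G\in\mathcal G_r$. If $Q$ and $P$ are Bernoulli laws with means $q,p\in(0,1)$, then
$$\nu^*D(Q\|P)\le\mathcal D_G(Q\|P)\le C_r\,\nu^*D(Q\|P).$$

*Proof.* The first inequality is (2). For the second, exchanging the two outcomes turns a realization for $(q,p)$ into one for $(1-q,1-p)$. We may therefore assume $p<q$ and use whichever term of the minimum in Lemma 4 is smaller. We describe the constructions for the first term.

*The case $r=\infty$.* As $k\to\infty$,
$$k\,\mathrm{kl}(q^{1/k}\|p^{1/k})\to\pi(-\log q\,\|-\log p).$$
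Pass to this limit in Lemma 4, using $C_k<C_\infty$, and apply Lemma 3.

*The case $3\le r<\infty$.* Give each object a bit with mean $q^{1/r}$ under $\mathbf Q$ and $p^{1/r}$ under $\mathbf P$. Let $\xi_i$ be the product of the bits in $e_i$. The cost is $r\nu^*\mathrm{kl}(q^{1/r}\|p^{1/r})$.

*The case $r=2$.* Every graph has a minimum fractional cover with values in $\{0,\frac12,1\}$ (Nemhauser and Trotter, 1974). Give $v$ a bit with mean $q^{c_v}$ under $\mathbf Q$ and $p^{c_v}$ under $\mathbf P$. An edge with an endpoint of value $1$ copies the bit of such an endpoint. Every other edge has two endpoints of value $\frac12$ and takes the product of their bits. Object $v$ costs at most $\frac54c_v\,\mathrm{kl}(q\|p)$. ∎

### 4.2 A limit for all weighting schemes

**Theorem 6.** Fix $0<\sigma\le M$, $0<\epsilon<M$ and $r\in\{2,3,\dots,\infty\}$. Uniformly over $G\in\mathcal G_r$, as $\nu^*\to\infty$,
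$$\nu^*\le\mathrm{OEss}(G)\le C_r\,\nu^*+O\big((\nu^*)^{2/3}\big).$$

*Proof.* Take $p,q$ from (3). Put $\delta=(\nu^*)^{-1/3}$ and assume that $q'=q+\delta\le(1+q)/2$. Consider the realization for $(q',p)$ constructed in Theorem 5, and call its bits $b_i$. Under $\mathbf P$, the variables
$$\xi_i=\mu-\frac{\sigma^2}{M}+\Big(M+\frac{\sigma^2}{M}\Big)b_i$$
form a family in $\mathcal N_G$.

Fix any weights $w$. The event $A=\{\hat\mu_w-\mu\ge\epsilon\}$ says that the weighted mean of the $b_i$ is at least $q$. Under $\mathbf Q$ this weighted mean lies in $[0,1]$ and has expectation $q+\delta$. Hence $\mathbf Q(A)\ge\delta$.

Let $\Lambda=\log(d\mathbf Q/d\mathbf P)$. Then
$$\mathbb E_{\mathbf Q}\Lambda\le C_r\nu^*\mathrm{kl}(q'\|p)=C_r\nu^*\Psi+O(\delta\nu^*).$$
Moreover, $\operatorname{Var}_{\mathbf Q}\Lambda=O(\nu^*)$. In the Poisson construction this variance equals $\nu^*a\log^2(a/b)$. In the other constructions, $\Lambda$ is a sum of at most $r\nu^*$ independent bounded terms.

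Put $L=\mathbb E_{\mathbf Q}\Lambda+\sqrt{2\operatorname{Var}_{\mathbf Q}\Lambda/\delta}$. Chebyshev's inequality gives $\mathbf Q(\Lambda>L)\le\delta/2$. Therefore
$$\mathbf P(A)\ge \mathrm e^{-L}\,\mathbf Q(A\cap\{\Lambda\le L\})\ge\frac\delta2\mathrm e^{-L}\ge\exp\Big(-C_r\nu^*\Psi-O\big((\nu^*)^{2/3}\big)\Big).\qquad∎$$

**Remark.** The proof uses only $\mathbf Q(A)\ge\delta$. It therefore also covers nonlinear estimators, even those that see all the features. Such an estimator need only reach $\mu+\epsilon$ with probability at least $\delta$ under $\mathbf Q$, where the true mean exceeds $\mu+\epsilon$.

### 4.3 Arbitrary distributions

For more than two outcomes, we apply Lemma 3 to remove a little mass from one outcome at a time.

**Theorem 7.** For every hypergraph $G$ and all laws $Q,P$ on a finite set,
$$\nu^*D(Q\|P)\le\mathcal D_G(Q\|P)\le2\nu^*D(Q\|P).$$

*Proof.* Only the upper bound is new, and we may assume $D(Q\|P)<\infty$.

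*Step 1: a recursion.* Suppose that, for some laws $R,Q',P'$,
$$Q=(1-\mathrm e^{-a})R+\mathrm e^{-a}Q',\qquad P=(1-\mathrm e^{-b})R+\mathrm e^{-b}P'.$$
Combine Lemma 3 with an independent realization of $(Q',P')$. An example whose bit from Lemma 3 is $0$ outputs a private draw from $R$. Otherwise it outputs its value in the second realization. This shows that
$$\mathcal D_G(Q\|P)\le\nu^*\pi(a\|b)+\mathcal D_G(Q'\|P').\tag{5}$$

If $P$ has mass outside the support $S$ of $Q$, apply (5) with $a=0$, $b=-\log P(S)$ and $P'=P(\cdot\mid S)$. Since $D(Q\|P)=b+D(Q\|P')$, it remains to treat pairs with equal supports.

*Step 2: a maximizer.* For some $L$, such a pair belongs to the compact set
$$\mathcal K=\{(Q,P):Q(z)P(z')\le L\,Q(z')P(z)\text{ for all }z,z'\}.$$
On $\mathcal K$ we have $P/L\le Q\le LP$, so $D$ is continuous. Giving each example a private observation shows that $\mathcal D_G\le nD$.

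We claim that $\mathcal D_G$ is upper semicontinuous on $\mathcal K$. Let $(Q_j,P_j)\to(Q,P)$ in $\mathcal K$ and fix $\delta\in(0,1)$. For large $j$,
$$\tilde Q_j=Q+(Q_j-Q)/\delta,\qquad \tilde P_j=P+(P_j-P)/\delta$$
are probability laws. Outside the common support of $Q$ and $P$, their masses tend to zero and their ratio stays in $[1/L,L]$. Hence $D(\tilde Q_j\|\tilde P_j)\to D(Q\|P)$.

Take a realization of $(Q,P)$. Independently with probability $\delta$, give each example a private observation from $\tilde Q_j$ or $\tilde P_j$, respectively, to output instead. This realizes $(Q_j,P_j)$ at extra cost $n\delta D(\tilde Q_j\|\tilde P_j)$. Letting $j\to\infty$ and then $\delta\to0$ proves the claim.

Fix $C>2$. The function $F=\mathcal D_G/\nu^*-CD$ attains its maximum on $\mathcal K$. Suppose that the maximum is positive and is attained at $(Q,P)$. Then $K=D(Q\|P)>0$.

*Step 3: a contradiction.* Choose $z$ in the support to maximize $\theta=|1-P(z)/Q(z)|$, and put $y=P(z)/Q(z)$. For $\kappa>0$ and small $t>0$, define the laws
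$$Q_t=\mathrm e^tQ-(\mathrm e^t-1)\mathbf 1_z,\qquad P_t=\mathrm e^{\kappa t}P-(\mathrm e^{\kappa t}-1)\mathbf 1_z,$$
where $\mathbf 1_z$ is the point mass at $z$. They satisfy the hypothesis of (5) with $a=t$ and $b=\kappa t$. We have $\pi(t\|\kappa t)=tJ$ and $D(Q_t\|P_t)=K+tK'+o(t)$, where
$$J=\kappa-1-\log\kappa,\qquad K'=K+\log y-\kappa(1-1/y).$$
Thus
$$J+2K'=\kappa(2/y-1)-1-\log\kappa+2\log y+2K.$$

If $y\ge2$, choose $\kappa>y$ so large that this expression is nonpositive.

If $y<2$, choose $\kappa=y/(2-y)$. The expression then equals $\log(1-\theta^2)+2K$. Under $Q$, the ratio $P/Q$ has mean $1$ and lies in $[1-\theta,1+\theta]$. Convexity of $-\log$ gives $K\le-\frac12\log(1-\theta^2)$, so the expression is again nonpositive.

In both cases $\kappa\ne1$. Hence $J>0$, $K'<0$ and $J+CK'<0$.

We check that $(Q_t,P_t)\in\mathcal K$ for small $t$. After division by the common factor $\mathrm e^{(\kappa-1)t}$, the ratios $P_t/Q_t$ are unchanged except at $z$. There the derivative at $t=0$ is $(y-\kappa)/Q(z)$. If $y>1$, then $y$ is the largest ratio and $\kappa>y$. If $y<1$, then $y$ is the smallest ratio and $\kappa<y$. In either case an extreme ratio moves towards $1$, so the pair stays in $\mathcal K$.

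By (5), for small $t>0$,
$$F(Q,P)\le F(Q_t,P_t)+t(J+CK')+o(t)<F(Q_t,P_t).$$
This contradicts maximality. So $F\le0$ on $\mathcal K$, and we let $C\downarrow2$. ∎

### 4.4 U-statistics and optimality of the constants

The equally weighted mean on $K_m^r$ is a U-statistic whose kernel may vary with the hyperedge. We now show that it can beat (4) by the full factor that Theorem 6 allows.

Call $(x,\rho)\in(0,1)^2$ *$r$-admissible* if all i.i.d. nonnegative variables $X_1,\dots,X_r$ with mean at most $x$ satisfy
$$\Pr(X_1+\dots+X_r\ge1)\le\rho.$$
We use two known results.

- **Feige's inequality** (Fu et al., 2026; Nie and Wei, 2026). If $Y_1,\dots,Y_r$ are independent and nonnegative with means at most $1$, then $\Pr(\sum_jY_j<r+1)\ge1/\mathrm e$. Hence $(\frac1{r+1},1-\frac1{\mathrm e})$ is $r$-admissible for every $r$.
- **The sharp i.i.d. tail bound.** The pair $(x_r,q_r)$ is $r$-admissible for $r=2$ (Hoeffding and Shrikhande, 1955) and for $r=3$ (Łuczak, Mieczkowska and Šileikis, 2017). The latter authors conjectured this for all $r$. The general case is the subject of a recent preprint by Chi, Sun and Wang (2026).

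**Theorem 8.** Let $2\le r<\infty$, let $(x,\rho)$ be $r$-admissible, and let $\eta>0$. There are $\sigma,\epsilon\in(0,M)$ such that, for all sufficiently large $m$, every family in $\mathcal N_{K_m^r}$ satisfies
$$\Pr\Big(\frac1n\sum_i\xi_i-\mu\ge\epsilon\Big)\le\exp\Big(-\Big(\frac{rx}\rho-\eta\Big)\nu^*\Psi\Big),\qquad\nu^*=\frac mr.$$

*Proof.* Scale so that $M=1$. Fix a small $\gamma>0$ with $\epsilon:=\rho+3\gamma<1$. Fix an integer $k\ge4r^2/\gamma^3$ so large that
$$(\rho+\gamma)\frac{k(k-1)\cdots(k-r+1)}{k^r}>\rho.\tag{6}$$

*Step 1: dense hypergraphs have large fractional matchings.* Let $H$ be an $r$-uniform hypergraph on $k$ vertices with at least $(\rho+\gamma)\binom kr$ distinct hyperedges. We claim that $\nu_H^*\ge xk$. Otherwise $H$ has a fractional cover with average value below $x$. The values of this cover at $r$ independent uniform vertices sum to at least $1$ whenever the vertices form a hyperedge. By (6), this contradicts admissibility.

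*Step 2: a fixed set is rarely dense.* Call $e_i$ *high* if $\xi_i-\mu\ge\gamma$. This has probability at most $\sigma^2/\gamma^2$. Call a set of $k$ objects *dense* if at least a fraction $\rho+\gamma$ of its $r$-subsets are high.

Let $\sigma<\gamma$. By (1) and Step 1, all hyperedges of a given $H$ as above are high with probability at most $(\sigma^2/\gamma^2)^{xk}$. So a fixed $k$-set is dense with probability at most
$$\zeta=2^{\binom kr}(\sigma^2/\gamma^2)^{xk}.$$
We take $\sigma$ small enough that $\zeta\le1$.

*Step 3: a deviation creates many dense sets.* Let $A$ be the event in the theorem, and fix features for which $A$ occurs. At least a fraction $\rho+2\gamma$ of all hyperedges are then high.

Let $Z$ be the fraction of high hyperedges inside a uniformly random $k$-set, so that $\mathbb EZ\ge\rho+2\gamma$. Two independent uniform $r$-subsets of this set intersect with probability at most $r^2/k$. Given that they are disjoint, they form a uniform disjoint pair in $V$. The law of such a pair is within total variation distance $r^2/m$ of that of an independent pair. Hence $\operatorname{Var}Z\le2r^2/k$. By Chebyshev's inequality, the random set fails to be dense with probability at most $2r^2/(k\gamma^2)\le\gamma/2$.

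Now choose $N=\lfloor m/k\rfloor$ disjoint $k$-sets uniformly at random, independently of the features. Given $A$, Markov's inequality shows that at least $(1-\gamma)N$ of them are dense with probability at least $1/2$. On the other hand, fixed disjoint sets are dense independently of one another. Consequently,
$$\Pr(A)\le2^{N+1}\zeta^{(1-\gamma)N}.$$

*Step 4: comparison of exponents.* This bound is uniform over the class, and it gives
$$\liminf_{m\to\infty}\frac{-\log\sup_\xi\Pr(A)}{m/r}\ge(1-\gamma)\,rx\log\frac1{\sigma^2}-O(1),$$
where the $O(1)$ term does not depend on $\sigma$. By (3), $\Psi=\epsilon\log(1/\sigma^2)+O(1)$ as $\sigma\to0$. The ratio of the two expressions tends to $(1-\gamma)rx/(\rho+3\gamma)$. Choose first $\gamma$ and then $\sigma$ small enough. ∎

**Corollary 9.** In Theorems 5 and 6, none of the constants $C_\infty=\mathrm e/(\mathrm e-1)$, $C_2=5/4$ and $C_3$ can be replaced by a smaller one. The same holds for $C_r$ whenever $(x_r,q_r)$ is $r$-admissible.

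*Proof.* The pair $(x_r,q_r)$ has $rx/\rho=C_r$. The pair from Feige's inequality has $rx/\rho=\frac r{r+1}C_\infty$, which tends to $C_\infty$. Theorem 8 therefore gives the claims about Theorem 6.

For Theorem 5, take $\sigma,\epsilon$ from Theorem 8, define $p,q$ by (3), and fix $q'\in(q,1)$. In any $K_m^r$-realization of the Bernoulli pair $(q',p)$, let $A$ be the event that the average of the bits is at least $q$. By (4), applied to the lower tail, $\mathbf Q(A)\to1$ uniformly as $m\to\infty$. Data processing gives
$$D(\mathbf Q\|\mathbf P)\ge\mathbf Q(A)\log\frac1{\mathbf P(A)}-\log2.$$
Bound $\mathbf P(A)$ by Theorem 8, after rescaling the bits as in Theorem 6. Then let $m\to\infty$, $q'\downarrow q$ and $\eta\downarrow0$. ∎

## 5 Application of the lower bounds: learning from networked examples

Wang, Guo and Ramon also bound the sample error of FMN-weighted least squares regression. Their proof gives a tail exponent of order $\nu^*\epsilon/M^2$. This order cannot be improved on any hypergraph, even for constant hypotheses.

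Let $\mathcal H$ be the class of constant functions with values in $[0,1]$. If every target value has mean $\mu\in[0,1]$, the sample error of $\hat f\in\mathcal H$ is $(\hat f-\mu)^2$.

**Theorem 10.** Let $G$ be any hypergraph and let $0<\epsilon\le1/16$. For every learning algorithm with output $\hat f\in\mathcal H$, there is a $G$-networked sample with identically distributed binary targets such that
$$\Pr\big((\hat f-\mu)^2\ge\epsilon\big)\ge\tfrac14\exp(-14\,\nu^*\epsilon).$$
The algorithm may see $G$, all features and all targets. The objects need not be identically distributed.

*Proof.* Take $p=\frac12-\sqrt\epsilon$ and $q=\frac12+\sqrt\epsilon$. Use the bits constructed in Theorem 5 for $r=\infty$ as the targets. If each feature includes the name of its object, one labeling rule serves all hyperedges. By convexity of $u\mapsto\log\frac{1+2u}{1-2u}$ on $[0,\frac14]$,
$$\mathrm{kl}(q\|p)=2\sqrt\epsilon\,\log\frac{1+2\sqrt\epsilon}{1-2\sqrt\epsilon}\le8\epsilon\log3.$$
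So the cost is at most $14\nu^*\epsilon$. For $A=\{\hat f\ge\frac12\}$, the inequality of Bretagnolle and Huber (1979) gives
$$\mathbf P(A)+\mathbf Q(A^c)\ge\tfrac12\exp\big(-D(\mathbf Q\|\mathbf P)\big).$$
The sample error is at least $\epsilon$ on $A$ under $\mathbf P$, and on $A^c$ under $\mathbf Q$. One of the two laws therefore has the required property. ∎

## 6 Concluding remarks

For worst-case mean estimation, the fractional matching number determines the large deviation exponent of every large network within the factor $\mathrm e/(\mathrm e-1)$, and no smaller factor suffices. Improvements beyond this factor require further assumptions, such as symmetry of the examples or low noise.

Two questions remain open. On general finite alphabets, we have shown only that the best constant in the reverse Shearer inequality lies between $\mathrm e/(\mathrm e-1)$ and $2$. For $r\ge3$, we do not know whether $C_r$ remains valid for all hypergraphs whose hyperedges have at most $r$ objects.

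## Appendix A. Proof Omitted from Section 4

We prove Lemma 4. Put $\alpha=1/r$ and $\beta=1-\alpha$.

**Step 1: integral representations.** Let $\omega(t)=\frac{q-t}{t(1-t)}$ and
$$R_q(t)=\frac{(q^\alpha-t^\alpha)(1-t)}{(q-t)(1-t^\alpha)},$$
extended continuously to $[0,1]$. Differentiation in $p$ verifies that
$$\mathrm{kl}(q\|p)=\int_p^q\omega(t)\,dt,\qquad r\,\mathrm{kl}(q^\alpha\|p^\alpha)=\int_p^qR_q(t)\,\omega(t)\,dt,$$
$$r\,\mathrm{kl}\big((1-q)^\alpha\|(1-p)^\alpha\big)=\int_p^qR_{1-q}(1-t)\,\omega(t)\,dt.$$
It therefore suffices to find $\lambda\in[0,1]$ such that
$$\lambda R_q(t)+(1-\lambda)R_{1-q}(1-t)\le C_r\qquad(0\le t\le q).\tag{7}$$

With $S(t)=\frac{1-t}{1-t^\alpha}=\sum_{j=0}^{r-1}t^{j\alpha}$, we have
$$R_q(t)=1+(1-q^\alpha)\frac{S(q)-S(t)}{q-t}=1+(1-q^\alpha)\int_0^1S'\big((1-u)t+uq\big)\,du.$$
The function $S'$ is a positive combination of negative powers of $t$, so it is convex. Hence $R_q$ and $R_{1-q}$ are convex, and (7) needs to be checked only at $t=0$ and $t=q$.

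At these two points, the values of $R_q(t)$ are
$$A_0=q^{-\beta},\qquad A_1=\frac{\alpha q^{-\beta}(1-q)}{1-q^\alpha},$$
and the values of $R_{1-q}(1-t)$ are
$$B_0=\frac1q\int_0^q(1-u)^{-\beta}du,\qquad B_1=\frac{(1-q)^{-\beta}}{B_0}.$$

As $q$ runs through $(0,1)$, $A_0$ decreases from $\infty$ to $1$ and $B_0$ increases from $1$ to $r$. So they agree exactly once. Under the substitution $q=(rx)^r$, the equation $A_0=B_0$ becomes the equation defining $x_r$. The crossing point is thus $q_r$, and the common value is $C:=C_r>1$.

Also $A_0<1/q$ and $B_0<-\log(1-q)/q$. The first bound is at most $C_\infty$ when $q\ge1-1/\mathrm e$, and the second when $q\le1-1/\mathrm e$. Hence $C_r<C_\infty$.

**Step 2: reduction to one inequality.** Since $S'$ is decreasing, so is $R_q$. If $q\ge q_r$, then $A_1\le A_0\le C$, and $\lambda=1$ works. If $q<q_r$ and $B_1\le C$, then $\lambda=0$ works.

Assume from now on that $q<q_r$ and $B_1>C$. Take $\lambda=(C-B_0)/(A_0-B_0)$. Then (7) holds with equality at $t=0$, and at $t=q$ it reads
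$$(A_0-C)(B_1-C)\le(C-B_0)(C-A_1).\tag{8}$$
We have
$$q(A_0-C)=\int_q^{q_r}(C-\alpha u^{-\beta})\,du\le\beta C(q_r-q),$$
$$q(C-B_0)=\int_q^{q_r}\big((1-u)^{-\beta}-C\big)du\ge\big((1-q)^{-\beta}-C\big)(q_r-q).$$
Since $(1-q)^{-\beta}>B_1>C$, inequality (8) follows from
$$\beta\,\frac{B_1-C}{(1-q)^{-\beta}-C}\le1-\frac{A_1}C.\tag{9}$$

**Step 3: the case $r=2$.** Put $U=q^{-1/2}$ and $W=(1-q)^{-1/2}$. Then $A_1=(1+U)/2$, $B_1=(1+W)/2$ and $C=5/4$. Our assumptions say that $3/2<W<5/3$, and (9) becomes
$$\big(W-\tfrac54\big)\big(\tfrac32-U\big)-\tfrac58\big(W-\tfrac32\big)\ge0.$$
The left side vanishes at $W=5/3$, where $U=5/4$.

On our interval, $U\ge5/4$ and $-dU/dW=(U/W)^3\le(2/\sqrt5)^3<3/4$. The derivative of the left side in $W$ is therefore at most $\frac14+\frac5{12}\cdot\frac34-\frac58<0$. This proves (9).

**Step 4: the case $r\ge3$.** Put $s=-\log q$, $d=-\log(1-q)$ and $h(u)=u/2+u^2/18$. We can write
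$$A_1=\mathrm e^{\beta s/2}\,\frac{\alpha\sinh(s/2)}{\sinh(\alpha s/2)}.$$
The derivative of $\log(\sinh u/u)$ is at most $u/3$. So the logarithm of the last fraction is at most $(1-\alpha^2)s^2/24\le\beta s^2/18$. The same formula holds for $B_1$ with $d$ in place of $s$. Therefore
$$A_1\le\mathrm e^{\beta h(s)},\qquad B_1\le\mathrm e^{\beta h(d)},\qquad B_0\ge\mathrm e^{\beta(d-h(d))}.\tag{10}$$
These bounds hold for every $q\in(0,1)$.

At $s=0.45$, the corresponding value $d_0=-\log(1-\mathrm e^{-0.45})$ lies in $(1.015,1.016)$, and $d_0-h(d_0)>0.4502$. By (10), $B_0>A_0$ at this point. Hence $q_r<\mathrm e^{-0.45}$ and $C>\mathrm e^{0.45\beta}$.

Decreasing $C$ increases the left side of (9) and decreases its right side. So it suffices to prove (9) with $C$ replaced by $\mathrm e^{0.45\beta}$. Set
$$X=h(d)-0.45,\qquad Y=0.45-h(s),\qquad Z=d-0.45.$$
By (10), it is enough to show that
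$$\beta(\mathrm e^{\beta X}-1)\le(\mathrm e^{\beta Z}-1)(1-\mathrm e^{-\beta Y}).\tag{11}$$

The assumption $B_1>C$ gives $X>0$, and hence $d>0.8$. The assumption $q<q_r$ gives $d<d_0$. For $0.8\le d\le d_0$ we have $0.45\le s<0.6$, $0<Y<0.214$ and $0<Z<0.566$.

The left side of (11) is at most $\beta^2X\mathrm e^{\beta X}$. Since $\sinh u\ge u$, its right side is at least $\beta^2YZ\,\mathrm e^{\beta(Z-Y)/2}$. Thus (11) follows once we know that $2X\le Z-Y$ and $X\le YZ$.

The first of these holds because $Z-2X=0.45-d^2/9>0.33>Y$.

For the second, regard $YZ-X$ as a function of $d\in[0.8,d_0]$. Its derivative is
$$Y+\frac{Z\,h'(s)}{\mathrm e^d-1}-h'(d)<0.214+\frac{0.566\cdot0.567}{1.2}-\frac12<0.$$
Its minimum is therefore attained at $d_0$. There $Y=0.21375$, $Z>0.565$ and $X<0.116$, so $YZ>0.12>X$. This proves (11) and completes the proof of Lemma 4. ∎
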